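# Adjacency Rules, Bottlenecks, and What Generic Products of Local Stochastic Matrices Remember

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belabbas and Chen attached a stochastic matrix with a rank-one block to each triangle of a triangulated Laman graph. They proved that the limit of the product along an exhaustive walk of adjacent triangles depends only on the first factor. We determine how far this extends when the blocks are positive. For arbitrary groups of agents in a connected network, and any strongly connected adjacency rule, the conclusion holds for all weights if a combinatorial bottleneck condition is met, and fails for almost all weights otherwise.

For distinct triangles with rank-one blocks, in a network without a cut vertex, the only undirected rules that qualify are subgraphs of those of Belabbas and Chen. A directed rule with a choice of next triangle qualifies for some network exactly when a triangle separates that network. If no triangle does, any two distinct exhaustive walks of adjacent triangles have different limits for almost all weights. With unrestricted positive blocks and no cut vertex, two exhaustive sequences generically have the same limit only if they differ by commuting factors.

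## 1 Introduction

A protocol in which small groups of agents take turns averaging their values is described by an infinite left product of stochastic matrices. Under mild connectivity assumptions, the product converges to a matrix $\mathbf 1w^\top$ [7, 8]. The entry $w(v)$ is the share of agent $v$ in the final value. In general, it changes when the factors are reordered [6].

Belabbas and Chen [1] found an exception that needs no coordination of the weights. The groups are the triangles of a triangulated Laman graph (TLG), each update has a rank-one block, and consecutive triangles share an edge. If every triangle is used infinitely often, then $w$ depends only on the first one. Simulations in [1, Sec. 5] indicate that none of these three hypotheses can simply be dropped. That paper ends by asking when, for stochastic matrices $A_i$ and vectors $w_i$, the pairs $(i,j)$ with $w_j^\top A_i\propto w_i^\top$ form a strongly connected graph.

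We answer this question for local stochastic matrices with positive blocks and generic weights. The groups are arbitrary, each block is either of rank one or unrestricted, and the adjacency rule is any strongly connected digraph. Call a rule *universal* if the conclusion of [1] holds for all weights. Theorem 3.1 characterizes universal rules by a condition that can be checked by graph searches. Every other rule fails for almost all weights.

For triangles in a network without a cut vertex, the characterization shows that [1] is optimal among undirected rules. Both the class of graphs and the sharing of an edge are forced, and the rank-one hypothesis can be dropped only at the leaves of the rule. Directed rules reach beyond TLGs, but they can offer a choice only at a triangle whose removal disconnects the network (Theorem 3.2).

One might hope to recover a weaker conclusion by restricting the walks further, for instance with a scheduler that has memory. For rank-one blocks, this is impossible unless some triangle separates the network. Otherwise the limit, as a function of the weights, determines the *entire* walk (Theorem 3.3). For unrestricted blocks and no cut vertex, the limit function determines an arbitrary exhaustive sequence up to commuting factors (Theorem 3.4).

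The closest earlier work, besides [1], concerns pairwise gossip. Chen, Belabbas and Liu [2] showed that all spanning sequences of edges have the same limit exactly when the weights satisfy a holonomy equation on every cycle. They named a common framework for [1] and [2] as a future direction. Bayram, Belabbas and Başar [3] obtained finite limit sets for vector-valued gossip under a related condition on the weights, and [4] constructs weights that meet it. Updates by larger groups were studied in [5]. In [2, 3, 4] the conditions are placed on the weights. Here they are placed on the order of the updates, and we also compare individual sequences.

Section 2 develops the combinatorics. The main results are stated in Section 3, proved in Section 4 and illustrated in Section 5.

**Notations and conventions.** The set $V$ of *agents* has $n$ elements. For a vector $w$ and $B\subseteq V$, we put $w(B)=\sum_{v\in B}w(v)$. The norm $\|\cdot\|$ is the maximum norm, or the operator norm that it induces. Deleting a set $S$ of vertices from a graph $G$ leaves $G-S$, and $S$ *separates* $G$ if $G-S$ is disconnected. An undirected graph is identified with the digraph that has both orientations of each edge.

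## 2 Adjacency Rules and Bottlenecks

Fix *groups* $S_1,\dots,S_k\subseteq V$, with $k\ge2$ and $|S_i|\ge2$. Groups may repeat. Let $G$ be the graph on $V$ in which two agents are adjacent if they lie in a common group. **Throughout, $G$ is connected.**

**Definition 2.1.** A *rule* is a strongly connected digraph $D$ on the *nodes* $1,\dots,k$, possibly with loops. A *schedule* is an infinite sequence of nodes that contains every node infinitely often. A schedule that is a walk in $D$ is an *exhaustive walk*.

The first term of a sequence that lies in a set $T$ of nodes is its *entry* into $T$. The next definition is a directed form of the bottleneck of [1].

**Definition 2.2.** A nonempty set $T$ of nodes *has bottlenecks* if, for every node $i$, all walks in $D$ that start at $i$ and reach $T$ have the same entry. We denote this entry by $b_T(i)$.

Thus $b_T(i)=i$ for $i\in T$, and $b_T(j)=b_T(i)$ for every arc $i\to j$ with $i\notin T$.

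For an agent $v$ and a set $B\subseteq V\setminus\{v\}$, put
$$T(v)=\{i: v\in S_i\},\qquad T(v,B)=\{i\in T(v): S_i\cap B\ne\emptyset\}.$$
A *star* is a set $T(v,B)$ in which $B$ is a component of $G-v$. If $G$ has no cut vertex, the stars are the sets $T(v)$.

**Undirected rules.** A tree on the nodes is a *junction tree* if every $T(v)$ induces a subtree [10].

**Proposition 2.1.** *In an undirected rule $D$, every $T(v)$ has bottlenecks if and only if every spanning tree of $D$ is a junction tree.*

*Proof.* A set $T$ fails to have bottlenecks exactly when some component of $D-T$ has two neighbors in $T$. Equivalently, some path with distinct ends in $T$ is not contained in $T$. Every path extends to a spanning tree. So this happens exactly when $T$ is disconnected in some spanning tree. ∎

The groups form a *triangle system* if they are distinct and have three agents each. The *derived graph* then joins $i$ and $j$ when $|S_i\cap S_j|=2$. If the derived graph is connected, then $G$ has no cut vertex.

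We use three facts from [1, Theorem 2.1, Propositions 2.2 and 2.6].

- A graph is a TLG exactly when it can be built from a triangle by repeatedly joining a new vertex to both ends of an existing edge.
- A TLG on $n$ vertices has $n-2$ triangles.
- In the derived graph of a TLG, for each $v$ and $i$, some node of $T(v)$ lies on every walk between $i$ and $T(v)$. Hence $T(v)$ has bottlenecks.

**Proposition 2.2.** *Let $D$ be an undirected loopless rule on a triangle system, and let $G$ have no cut vertex. Every $T(v)$ has bottlenecks if and only if $G$ is a TLG, the groups are all of its triangles, and $D$ is a subgraph of the derived graph.*

*Proof.* Having bottlenecks passes to connected spanning subgraphs, which proves sufficiency.

For necessity, extend an edge $ij$ of $D$ to a spanning tree. It is a junction tree by Proposition 2.1. Deleting $ij$ leaves two subtrees, whose groups cover sets $V_1\supseteq S_i$ and $V_2\supseteq S_j$ with $V_1\cap V_2=S_i\cap S_j$. The sets $V_1\setminus V_2$ and $V_2\setminus V_1$ are nonempty, and no edge of $G$ joins them. Since $G$ is connected and has no cut vertex, $|S_i\cap S_j|=2$.

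Now root the tree, and list its nodes with parents before children. Each triangle after the first shares an edge with its parent. By the junction property, its third agent lies in no earlier triangle. So $G$ is a TLG and $k=n-2$. ∎

**Directed rules.** The next two results restrict where a directed rule can branch.

**Lemma 2.1.** *If $T$ and $T'$ have bottlenecks and intersect, then $T\cup T'$ has bottlenecks.*

*Proof.* Suppose that two walks from $i$ have entries $j\ne l$ into $T\cup T'$. These cannot both lie in $T$, nor both in $T'$. So we may assume $j\in T\setminus T'$ and $l\in T'\setminus T$. The walk from $i$ to $l$ avoids $T$, which gives $b_T(l)=b_T(i)=j$. Likewise $b_{T'}(j)=l$.

Take $z\in T\cap T'$. Every walk from $l$ to $z$ passes through $j$, so $\operatorname{dist}(l,z)>\operatorname{dist}(j,z)$. By symmetry the reverse inequality also holds, a contradiction. ∎

**Proposition 2.3.** *Suppose that every $T(v)$ has bottlenecks. For each node $i$ and each component $B$ of $G-S_i$, at most one out-neighbor of $i$ has a group that meets $B$.*

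*Proof.* Adjacent agents $u,v$ satisfy $T(u)\cap T(v)\ne\emptyset$. Since $B$ is connected, repeated use of Lemma 2.1 shows that $\bigcup_{v\in B}T(v)$ has bottlenecks. The node $i$ lies outside this set, so any out-neighbor of $i$ inside it is the bottleneck for $i$. ∎

Call $D$ a *bouquet at $i$* if it is a union of directed cycles through $i$ that are otherwise disjoint, and no agent outside $S_i$ belongs to groups on two different cycles.

**Lemma 2.2.** *In a bouquet, every $T(v)$ has bottlenecks.*

*Proof.* A walk is determined by its starting node until it reaches $i$. If it has met $T(v)$ by then, its entry is determined. Otherwise $v\notin S_i$, so $T(v)$ lies on a single cycle. The entry is then the first node of $T(v)$ after $i$ on that cycle. ∎

## 3 Main Results

### 3.1 Universal rules

A *local stochastic matrix* $A_i$ is a stochastic matrix that has a positive block on $S_i\times S_i$ and agrees with the identity elsewhere. Some nodes are declared *free*, and their blocks are subject to no further condition. At every other node the block has rank one: all of its rows equal a positive probability vector $(a_{i,v})_{v\in S_i}$. In [1] no node is free, and in [2] every node is.

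The tuples $A=(A_1,\dots,A_k)$ form an open convex subset $\Omega$ of an affine space, which we equip with Lebesgue measure. For a schedule $\gamma$, put $P_\gamma(t)=A_{\gamma_t}\cdots A_{\gamma_1}$. These products converge to $\mathbf 1w_\gamma^\top$ for a probability vector $w_\gamma=w_\gamma(A)$ (Lemma 4.1). Placing a node $i$ in front of $\gamma$ gives
$$w_{i\gamma}^\top=w_\gamma^\top A_i.\tag{1}$$

**Definition 3.1.** A rule is *predictable at $A$* if exhaustive walks with the same first node have the same limit. It is *universal* if it is predictable at every $A\in\Omega$.

A rule is predictable at $A$ exactly when there are probability vectors $u_1,\dots,u_k$ with
$$u_j^\top A_i=u_i^\top\quad\text{for every arc }i\to j.\tag{2}$$
Necessity follows from (1). Conversely, (2) gives $u_{\gamma_1}^\top=u_{\gamma_{t+1}}^\top P_\gamma(t)\to w_\gamma^\top$. Equation (2) is the relation proposed in [1, Sec. 6].

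Describing the allowed schedules by a digraph loses nothing. Take any nonempty family of schedules that is closed under deleting the first term, and on which $w_\gamma$ depends only on $\gamma_1$. Its pairs of consecutive terms form a rule, and this rule satisfies (2).

**Theorem 3.1.** *For any rule $D$, the following are equivalent.*

1. *$D$ is universal.*
2. *$D$ is predictable at every point of a subset of $\Omega$ of positive measure.*
3. *For every star $T$:*
   - *(a) $T$ has bottlenecks;*
   - *(b) for each free node $i\in T$, the map $b_T$ is constant on the out-neighbors of $i$.*

*Suppose that these hold, $G$ has no cut vertex, and no node is free. Write $b_v=b_{T(v)}$, and define a $k\times k$ matrix by*
$$K_{ij}=\sum_{v:\ b_v(i)=j}a_{j,v}.$$
*Then $K$ is invertible, and every exhaustive walk $\gamma$ starting at $i$ satisfies*
$$w_\gamma(v)=m_{b_v(i)}\,a_{b_v(i),v},\qquad m=K^{-1}\mathbf 1.\tag{3}$$

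### 3.2 Rules on triangles

**Theorem 3.2.** *Consider loopless rules on a triangle system whose graph $G$ has no cut vertex.*

1. *An undirected rule $D$ is universal if and only if $G$ is a TLG, the groups are all of its triangles, $D$ is a subgraph of the derived graph, and every free node has degree one in $D$.*
2. *Suppose that no node is free. The largest out-degree of a node $i$ in a universal rule equals the number of components of $G-S_i$. Hence a universal rule other than a directed cycle exists if and only if some group separates $G$.*

### 3.3 Recovering the schedule from the limit

We now compare two individual schedules. The results therefore apply however the schedules are generated.

**Theorem 3.3.** *Consider a triangle system with connected derived graph and no free nodes.*

1. *Let $\gamma\ne\gamma'$ be exhaustive walks in the derived graph, with $w_\gamma=w_{\gamma'}$ on a set of positive measure. Then $\gamma_1=\gamma'_1$. Moreover, if $i$ is the last node of their longest common initial segment, the next triangles of the two walks meet different components of $G-S_i$.*
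2. *Conversely, let $j,l$ be neighbors of $i$ whose triangles meet different components of $G-S_i$. There are periodic exhaustive walks $ij\cdots$ and $il\cdots$ that have the same limit for every $A\in\Omega$.*

*In particular, the function $A\mapsto w_\gamma(A)$ distinguishes all exhaustive walks if and only if no group separates $G$.*

The *history* of an agent $v$ in a schedule is the subsequence of the terms that lie in $T(v)$.

**Theorem 3.4.** *Let the groups be arbitrary, let every node be free, and let $G$ have no cut vertex. If every agent has the same history in two schedules $\gamma$ and $\gamma'$, then $w_\gamma=w_{\gamma'}$ on $\Omega$. Otherwise $w_\gamma\ne w_{\gamma'}$ almost everywhere.*

The exceptional null sets may depend on the pair of schedules. They are never empty, since doubly stochastic blocks give $w_\gamma=\mathbf 1/n$ for all $\gamma$.

**Randomized scheduling.** On a TLG, a random walk with a given starting node has a deterministic limit [1, Corollary 3.2]. Without a separating triangle, no randomization of the walk has this property for generic weights.

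**Corollary 3.5.** *In the setting of Theorem 3.3, suppose that no group separates $G$. Let $\gamma,\gamma'$ be independent samples from any law on exhaustive walks that does not depend on $A$. For almost every $A$,*
$$\mathbb P\big(w_\gamma(A)=w_{\gamma'}(A)\big)=\mathbb P(\gamma=\gamma').$$
*For such $A$, the limit is almost surely constant only if the walk is.*

## 4 Proof of Main Results

### 4.1 Convergence and dependence on the weights

A schedule may leave arbitrarily long gaps between occurrences of a node, so there is no uniform rate of convergence. We control the total variation instead. Put $\operatorname{osc}_i(x)=\max_{u,v\in S_i}|x(u)-x(v)|$.

The following bound is known [9]. We include a proof, which adapts the weighted sums of sorted values used in [8].

**Lemma 4.1.** *For each $A\in\Omega$ there is a constant $C$ such that, for every schedule $\gamma$ and every $x\in\mathbb C^V$,*
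$$\sum_{t\ge1}\operatorname{osc}_{\gamma_t}\big(P_\gamma(t-1)x\big)\le C\|x\|.\tag{4}$$
*Moreover, $P_\gamma(t)$ converges to a stochastic matrix with equal rows.*

*Proof.* Let $\alpha$ be the smallest entry of any block, and put $\rho=\alpha/3$ and $g(N)=\sum_{j=1}^N\rho^j$. For $x\in[0,1]^V$, define
$$N_x(s)=|\{v:x(v)>s\}|,\qquad \Phi(x)=\int_0^1g(N_x(s))\,ds\in[0,1].$$

Consider an update $y=A_ix$. Let $p$ and $q$ be the minimum and maximum of $x$ on $S_i$. If $p=q$, nothing changes. Otherwise put $r=q-\alpha(q-p)$ and $N=N_x(r)$. The values of $y$ on $S_i$ lie in $[p,r]$, so the integrand changes as follows.

- For $s\in[r,q)$, we have $N_y(s)<N_x(s)\le N$. The integrand falls by at least $\rho^N$.
- For $s\in[p,r)$, we have $N_x(s)\ge N$. The integrand rises by at most $\rho^{N+1}/(1-\rho)\le\alpha\rho^N/2$.
- For all other $s$, it is unchanged.

Hence $\Phi(x)-\Phi(y)\ge\frac12\alpha\rho^n(q-p)$. Summing over the updates bounds the left side of (4) by $2/(\alpha\rho^n)$. Rescaling real and imaginary parts gives (4) with $C=8/(\alpha\rho^n)$.

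Each update moves the state by at most the corresponding term of (4), so the state converges. Every node recurs, so the limit is constant on each group. It is constant on $V$ because $G$ is connected. ∎

**Lemma 4.2.** *For every schedule $\gamma$, the map $A\mapsto w_\gamma(A)$ is real analytic on $\Omega$.*

*Proof.* Fix $A$, and put $\eta=1/(2C)$. Let each $E_i$ be a complex matrix supported on $S_i\times S_i$, with zero row sums and $\|E_i\|<\eta$. Given $z_0$, define
$$z_t=(A_{\gamma_t}+E_{\gamma_t})z_{t-1},\qquad o_t=\operatorname{osc}_{\gamma_t}(z_{t-1}),\qquad d_t=E_{\gamma_t}z_{t-1}.$$
The zero row sums give $\|d_t\|\le\eta o_t$.

The sequence $(z_t)$ is a sum of unperturbed trajectories, started from $z_0$ at time $0$ and from $d_s$ at each time $s$. Applying (4) to each of them gives
$$\sum_{t\le N}o_t\le C\|z_0\|+C\eta\sum_{s\le N}o_s.$$
Therefore $\sum_to_t\le2C\|z_0\|$.

Since $\|z_t-z_{t-1}\|\le(1+\eta)o_t$, the vectors $z_t$ converge and are bounded uniformly in $t$ and $E$. They are polynomials in $E$, so their limit is holomorphic by Montel's theorem. When $A+E\in\Omega$, this limit is $\mathbf 1\,w_\gamma(A+E)^\top z_0$. ∎

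A nonzero analytic function on the connected set $\Omega$ vanishes only on a null set. Two limits therefore agree either everywhere or almost nowhere.

### 4.2 Separating two schedules

The next proposition says that the limit function records which update is the first to join an agent to a connected set. All of our impossibility results rest on it.

**Proposition 4.1.** *Let $B\subseteq V$ induce a connected subgraph of $G$, and let $c\notin B$ have a neighbor in $B$. If schedules $\gamma$ and $\gamma'$ have different entries into $T(c,B)$, then $w_\gamma(c)\ne w_{\gamma'}(c)$ almost everywhere.*

*Proof.* Let $j$ be the entry of $\gamma$ and $l$ that of $\gamma'$. Order the agents with $B$ first and $c$ next, so that each agent outside $B$ is adjacent to an earlier agent. Define a point $A^*$ in the closure of $\Omega$ by giving every node $i$ a rank-one block, whose common row is:

- uniform on $(S_l\cap B)\cup\{c\}$, if $i=l$;
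- uniform on $S_i\cap B$, if $i\ne l$ and $S_i$ meets $B$;
- concentrated on the earliest agent of $S_i$, if $S_i$ misses $B$.

An update whose group meets $B\cup\{c\}$ reads only values in $B\cup\{c\}$. We run both schedules at $A^*$, starting from the unit vector $e_c$.

*Claim.* Let $J$ be $\{0\}$ or $(0,\infty)$. If the values on $B\cup\{c\}$ eventually remain in $J$, then all values do.

We use induction along the order. Let $z\notin B\cup\{c\}$, and suppose that the values of all earlier agents remain in $J$ from some time on. If a group contains $z$ and an earlier agent, its update gives $z$ a convex combination of values of earlier agents. Such updates occur infinitely often. Every other update leaves the value of $z$ unchanged. This proves the claim.

*Along $\gamma$.* The node $l$ does not occur before the entry $j$, so the values on $B$ are zero until then. The update $j$ sets the value of $c$ to zero. From then on, all values on $B\cup\{c\}$ are zero. By the claim, $P_\gamma(t)e_c=0$ for large $t$.

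*Along $\gamma'$.* Before the entry $l$, every group that contains $c$ misses $B$, so $c$ keeps the value $1$. The update $l$ gives a positive value to an agent of $B$. Each agent of $B$ has positive weight in every group containing it. Positivity therefore persists in $B$, and spreads over $B$ by connectedness. After the next update in $T(c,B)$, the value of $c$ also remains positive. By the claim, $P_{\gamma'}(t)e_c$ is a positive vector for large $t$.

Fix $t$ large enough for both conclusions. The inequality
$$\max\big(P_\gamma(t)e_c\big)<\min\big(P_{\gamma'}(t)e_c\big)$$
holds at $A^*$, and hence at nearby points of $\Omega$. Further stochastic updates cannot raise a maximum or lower a minimum. So $w_\gamma(c)<w_{\gamma'}(c)$ at those points, and Lemma 4.2 completes the proof. ∎

A matrix with a rank-one block is singular. It can nevertheless be cancelled along a walk in the derived graph.

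**Lemma 4.3.** *Consider a triangle system without free nodes, and fix $A\in\Omega$. Let the schedules $\sigma,\sigma'$ both start at $i$, and let $h$ be adjacent to $i$ in the derived graph. If $w_{h\sigma}=w_{h\sigma'}$, then $w_\sigma=w_{\sigma'}$.*

*Proof.* Put $\delta=w_\sigma-w_{\sigma'}$. Since $\delta^\top A_h=0$, the vector $\delta$ vanishes outside $S_h$, and in particular at the agent of $S_i\setminus S_h$. By (1), the restriction of $\delta$ to $S_i$ is a multiple of the positive vector $(a_{i,v})_v$. So $\delta$ vanishes on $S_i$. Only the agent of $S_h\setminus S_i$ remains, and $\delta$ vanishes there because its entries sum to zero. ∎

### 4.3 Proofs of Main Theorems

**Proof of Theorem 3.1.** The implication $1\Rightarrow2$ is immediate.

*$2\Rightarrow3$.* Suppose that (a) fails for a star $T$. Two walks with the same start then have different entries into $T$. Extend them to exhaustive walks. By Proposition 4.1, their limits differ almost everywhere, contrary to statement 2.

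Suppose that (a) holds and (b) fails at a free node $i$. There are exhaustive walks $\gamma,\gamma'$ that start at out-neighbors of $i$ and have different entries into $T$. Almost everywhere, $w_\gamma\ne w_{\gamma'}$ and $A_i$ is invertible. By (1), $w_{i\gamma}\ne w_{i\gamma'}$ almost everywhere, again contrary to statement 2.

*$3\Rightarrow1$.* Fix $A$. The simple random walk in $D$ is almost surely exhaustive. Let $u_i$ be the expectation of $w_\gamma$ for this walk started at $i$. Let $\bar u_i$ be the average of $u_j$ over the out-neighbors $j$ of $i$. By (1),
$$u_i^\top=\bar u_i^\top A_i.\tag{5}$$
We show that these vectors satisfy (2).

Let $T=T(v,B)$ be a star. If $i\notin T$, then $S_i$ is contained in $B$ or disjoint from it, so (5) gives $u_i(B)=\bar u_i(B)$. Thus $i\mapsto u_i(B)$ is harmonic outside $T$ for the random walk. The function $i\mapsto u_{b_T(i)}(B)$ is also harmonic outside $T$, and the two agree on $T$. Since $D$ is strongly connected, the maximum principle gives
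$$u_i(B)=u_{b_T(i)}(B)\quad\text{for all }i.\tag{6}$$

Now let $j,l$ be out-neighbors of $i$, and suppose that $v\notin S_i$ or that $i$ is free. For every star $T=T(v,B)$ we have $b_T(j)=b_T(l)$. This follows from (a) if $i\notin T$, and from (b) if $i\in T$. Summing (6) over the components $B$ of $G-v$ gives
$$u_j(v)=1-\sum_Bu_j(B)=1-\sum_Bu_l(B)=u_l(v).$$

If $i$ is free, it follows that $u_j=u_l$. Otherwise $u_j-u_l$ is supported on $S_i$ and sums to zero, so the rank-one block annihilates it. In both cases $u_j^\top A_i=u_l^\top A_i$. Together with (5), this proves (2).

*The formula.* Since $G$ has no cut vertex, (6) reads $u_i(v)=u_{b_v(i)}(v)$. Put $m_j=u_j(S_j)$. By (5), $u_j(v)=m_ja_{j,v}$ for $v\in S_j$. This gives the first equality in (3), and summing it over $v$ gives $Km=\mathbf 1$.

Suppose that $K\mu=0$, and put $y_i(v)=\mu_{b_v(i)}a_{b_v(i),v}$. Each $y_i$ sums to zero. For an arc $i\to j$, the vectors $y_i$ and $y_j$ agree outside $S_i$. Hence $y_j(S_i)=y_i(S_i)=\mu_i$, and $y_j^\top A_i=y_i^\top$. Along an exhaustive walk from $i$, we obtain $y_i^\top=y_{\gamma_{t+1}}^\top P_\gamma(t)\to0$. So $\mu=0$, and $K$ is invertible. ∎

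**Proof of Theorem 3.2.** For part 1, Proposition 2.2 describes when condition (a) holds. Assume that it does. Condition (b) is automatic at a node of degree one. If a free node $i$ has neighbors $j\ne l$, then $S_j$ and $S_l$ each contain two agents of $S_i$. So some $v$ lies in all three groups, and $b_v(j)=j\ne l=b_v(l)$ violates (b).

For part 2, every triangle other than $S_i$ meets exactly one component of $G-S_i$. Theorem 3.1 and Proposition 2.3 give the upper bound. To attain it, form one directed cycle for each component $B$, passing through $i$ and all nodes whose triangles meet $B$. The union of these cycles is a bouquet. It is universal by Lemma 2.2 and Theorem 3.1. Finally, a strongly connected digraph has all out-degrees equal to one exactly when it is a directed cycle. ∎

**Proof of Theorem 3.3.** Recall that $G$ has no cut vertex.

*Part 1.* Suppose first that $\gamma_1\ne\gamma'_1$, and put $l=\gamma'_1$. Just before its first visit to $l$, the walk $\gamma$ is at a neighbor of $l$, whose triangle contains some $c\in S_l$. So the two walks have different entries into $T(c)$. Proposition 4.1, with $B=V\setminus\{c\}$, gives a contradiction.

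We can therefore write $\gamma=\pi\sigma$ and $\gamma'=\pi\sigma'$, where $\pi$ is finite, $\sigma=ij\cdots$, $\sigma'=il\cdots$ and $j\ne l$. Suppose that $S_j$ and $S_l$ meet the same component $B$ of $G-S_i$. Choose $c\in S_i\cap S_j\cap S_l$. Since $S_i$ misses $B$, the entries of $\sigma$ and $\sigma'$ into $T(c,B)$ are $j$ and $l$. By Proposition 4.1, $w_\sigma\ne w_{\sigma'}$ almost everywhere. Restoring the terms of $\pi$ one at a time preserves this inequality, by Lemma 4.3. This is a contradiction.

*Part 2.* For a component $B$ of $G-S_i$, let $N_B$ be the set of nodes whose triangles meet $B$. The set $N_B\cup\{i\}$ is connected in the derived graph. Indeed, follow a path from a node of $N_B$ to $i$, and let $hh'$ be its first step out of $N_B$. We have $S_h\subseteq S_i\cup B$ and $S_{h'}\cap B=\emptyset$. The two shared agents thus lie in $S_i$, so $h$ is adjacent to $i$.

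For each $B$, choose a closed walk at $i$ that stays in $N_B\cup\{i\}$ and visits all of it. Let the walks containing $j$ and $l$ begin with $ij$ and $il$. Make each interior position of these walks into a separate node, carrying the same triangle as before. This gives a bouquet at $i$, with repeated groups and the same graph $G$. It is universal by Lemma 2.2 and Theorem 3.1.

Assign to each new node the matrix of its original. It follows that all concatenations of the closed walks in which each occurs infinitely often have the same limit. Among them are periodic walks beginning with $ij$ and with $il$.

The connectivity argument also shows that every component of $G-S_i$ is met by the triangle of a neighbor of $i$. The last assertion of the theorem follows. ∎

**Proof of Theorem 3.4.** A *swap* exchanges two consecutive terms whose groups are disjoint. It changes neither the limit nor the histories. We use the standard way of matching histories by swaps from trace theory [11].

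Write $\gamma=i\sigma$. Suppose that $i$ is the entry of $\gamma'$ into $T(v)$ for every $v\in S_i$. Then all groups before the first $i$ in $\gamma'$ are disjoint from $S_i$, so finitely many swaps bring $\gamma'$ to the form $i\sigma'$.

If the histories agree, this supposition holds, and $\sigma,\sigma'$ again have the same histories. By induction, for each $t$, swaps bring $\gamma'$ to a schedule beginning with $\gamma_1\cdots\gamma_t$. Hence $w_{\gamma'}^\top=p_t^\top P_\gamma(t)$ for some probability vector $p_t$. Letting $t\to\infty$ gives $w_{\gamma'}=w_\gamma$.

Conversely, let $w_\gamma=w_{\gamma'}$ on a set of positive measure. The supposition now holds by Proposition 4.1, with $c=v$ and $B=V\setminus\{v\}$. Since $A_i$ is invertible almost everywhere, (1) gives $w_\sigma=w_{\sigma'}$ on a set of positive measure. By induction, swaps again bring any initial segment of $\gamma$ to the front of $\gamma'$. So the histories agree. ∎

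**Proof of Corollary 3.5.** The map $(\gamma,A)\mapsto w_\gamma(A)$ is a pointwise limit of continuous maps, so it is Borel. Consider the set of triples $(\gamma,\gamma',A)$ with $\gamma\ne\gamma'$ and $w_\gamma(A)=w_{\gamma'}(A)$. By Theorem 3.3, its section at each pair $(\gamma,\gamma')$ is null. Fubini's theorem gives the result. ∎

## 5 Examples

**Example 1: Trees and junction trees.** For pairwise gossip on a tree, every star is a single node. Every rule is then universal, even with all nodes free, in agreement with [2]. For rank-one blocks on groups of any sizes, with no cut vertex, every junction tree is a universal rule by Proposition 2.1 and Theorem 3.1.

**Example 2: Walks that restart.** Root a spanning tree of the derived graph of a TLG. Allow a step from any node to one of its children, and from any other node back to the root. A walk from outside the subtree $T(v)$ can enter it only at its top node. For rank-one blocks the rule is therefore universal, although consecutive triangles may be disjoint.

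For instance, take $S_1=\{1,2,3\}$, $S_2=\{2,3,4\}$ and $S_3=\{3,4,5\}$, with root $1$. The limits are given by (3), with
$$K=\begin{pmatrix}1&a_{2,4}&a_{3,5}\\ a_{1,1}&1&a_{3,5}\\ a_{1,1}+a_{1,2}&0&1\end{pmatrix}.$$

**Example 3: The experiments of [1].** The first experiment uses a wheel with five triangles. Deleting a triangle leaves a path. By Theorem 3.3, any two distinct exhaustive walks have different limits for almost all weights. The same holds for complete graphs on at least four vertices and for 4-connected planar triangulations.

The second experiment uses unrestricted blocks on a TLG. A walk in the derived graph admits no swap, so it is determined by its histories. By Theorem 3.4, distinct exhaustive walks again have different limits almost everywhere.

The third experiment allows any triangle of a TLG to follow any other. By Theorems 3.1 and 3.2, this rule is unpredictable for almost all weights, unless every two triangles share an edge.

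**Example 4: An identity for rank-one blocks.** Outside the derived graph, rank-one blocks satisfy more relations than $A_i^2=A_i$ and the swaps. Take $S_1=\{1,2,3\}$, $S_2=\{2,3,4\}$ and $S_3=\{4,5,6\}$. Put $Q=A_1A_3$, $X=A_2$ and $Y=A_2A_1A_2$. Then, for all weights,
$$QXQYQ=QYQXQ.$$
To see this, note that on these six agents the rows of $Q$ span a plane, on which $XQ$ and $YQ$ act from the right. Both maps preserve the line of vectors with sum zero. The plane also contains a positive vector $u$ with $u(4)=a_{2,4}\,u(S_2)$. This vector satisfies $u^\top A_2A_1=u^\top$, so both maps fix it. They are diagonal in a common basis, and hence commute.

## 6 Summary and outlook

For positive local blocks, the bottleneck condition of Theorem 3.1 describes every rule under which the limit depends only on the first factor for all weights. Among undirected rules on triangles with rank-one blocks and no cut vertex, it leaves only the rules of [1] and their connected spanning subgraphs. Directed rules go further exactly when some triangle separates the network. When none does, the limit as a function of the weights records the whole walk.

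Three questions remain open here. First, we have not treated blocks with zero entries, which [1] partly allows. Second, we have not classified the rules that merely have finitely many limits. Third, for rank-one blocks we do not know all pairs of schedules with the same limit function. Example 4 shows that the answer must involve relations that are absent from Theorem 3.4.
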